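# Global Convergence and an All-Time Concentration Bound for Földiák's Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Földiák's network (1989) is an early neural algorithm for principal subspace estimation in which every synapse learns from locally available signals. It combines Oja's rule with symmetric anti-Hebbian lateral connections. To our knowledge, only local stability results have been proved for it. We show that the unmodified online algorithm converges with high probability from almost every normalized initialization, provided the step sizes are small and the lateral weights learn faster than the feedforward weights. The iterates enter a safe region and never leave it, although the algorithm uses no projection and its vector field is singular. For suitable step sizes, with probability at least $1-\delta$, the squared subspace error is
$$O\!\left(\frac{\kappa^2(\log(1/\delta)+\log\log t)}{\gamma^2\,t}\right)$$
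simultaneously for all $t$ after a burn-in. Here $\gamma$ is the eigengap and $\kappa$ is the condition number on the principal subspace. We also show that the guarantee cannot be made almost sure.

## 1 Introduction

A learning rule is *local* if the change of each synapse depends only on its own weight and on the two neurons it connects. Oja (1982) gave a local rule with which one linear neuron learns the leading principal component of its input. Independent copies of this neuron all learn the same component. Földiák (1989) therefore joined them by symmetric lateral connections that grow more inhibitory when two outputs are positively correlated. In his simulations, $k$ such neurons learned the $k$-dimensional principal subspace. Whether they do so from a generic starting point has, to our knowledge, remained unproved.

The algorithm consists of two coupled stochastic recursions, and three features make it hard to analyze. First, its rules were postulated rather than derived from an objective. Second, its output involves the inverse of the lateral matrix. The lateral rule has no decay term and does not preserve positive definiteness, so the network can become unstable in finitely many steps. Third, its equilibria are not isolated. They include continua of correct solutions, solutions spanning the wrong eigenspace, and solutions with silent neurons.

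Panda and Bhatnagar (2026) recently studied all-time concentration for a different coupled recursion, the two-timescale actor-critic algorithm. Their method compares the slow iterate with a noise-free trajectory. The fast variables enter through sums of squared errors weighted by the *slow* step size, and these sums telescope once the fast recursion is multiplied by the ratio of the step sizes. A union bound over time then keeps the iterates in a safe region forever. This suits Földiák's network, where staying in a safe region is what keeps the algorithm well defined.

We use that method to prove global convergence of Földiák's network in the two-timescale regime. The actor-critic analysis assumes projections and a strongly concave objective, and neither is available here. In their place we prove two facts:

1. With the lateral weights at equilibrium, the normalized feedforward weights follow the gradient of a max–min objective over correlation matrices.
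2. This gradient flow expands volume wherever the lateral matrix is nearly singular. Together with a saddle-point argument, this forces almost every trajectory to reach the principal subspace.

## 2 Related Works

Oja and Karhunen (1985) analyzed the single-neuron rule asymptotically, and Chou and Wang (2020) obtained a nearly optimal global rate for it. For several components, Allen-Zhu and Li (2017) proved global rates for Oja's algorithm with orthonormalization, which is not local. The networks of Sanger (1989), Rubner and Tavan (1989) and Kung and Diamantaras (1990) order their neurons, so they can be studied one neuron at a time. Symmetric lateral connections rule out this induction. Leen (1991) and Hornik and Kuan (1992) studied the equilibria and local stability of symmetric networks of Földiák's type. Their work is the closest we know on this algorithm.

Pehlevan, Hu and Chklovskii (2015) derived a different local network from a similarity matching objective. Pehlevan, Sengupta and Chklovskii (2018) wrote it as a min–max problem, and Seung and Zung (2017) interpreted lateral inhibition as a Lagrange multiplier in a game. Our max–min objective is in the spirit of these works. Centorrino, Bullo and Russo (2025) analyzed the similarity matching network under complete timescale separation. Lipshutz and Lipshutz (2026) observed that global stability had not been established for multi-neuron networks with local rules, and proved it for the averaged similarity matching dynamics at equal learning rates. In that network the lateral matrix is a running average of positive semidefinite matrices, and the dynamics commute with rotations of the outputs. Földiák's network has neither property.

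All-time bounds for stochastic approximation go back to the lock-in estimates of Borkar (2002). Borkar and Pattathil (2018) treated two timescales, and Chandak and Borkar (2026) treated TD(0) by comparison with a noise-free sequence. Panda and Bhatnagar (2026) and Singh, Borkar and Moulines (2026) consider projected two-timescale recursions. These results do not show that an unprojected recursion with a singular vector field reaches its attractor.

## 3 Background

### 3.1 Principal Subspace Estimation

Inputs $x_0,x_1,\ldots\in\mathbb R^n$ have second moment $A=\mathbb E[x_tx_t^\top]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix $2\le k<n$. The goal is to estimate the projector $P$ onto the top $k$ eigenvectors. We write
$$\gamma=\lambda_k-\lambda_{k+1},\qquad \kappa=\lambda_1/\lambda_k,\qquad \varphi^*=\lambda_1+\dots+\lambda_k .$$
The Euclidean and Frobenius norms are $|\cdot|$, and the operator norm is $\|\cdot\|$. The diagonal and off-diagonal parts of a square matrix are $\operatorname{diag}$ and $\operatorname{off}$.

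### 3.2 The Recurrent Network

The feedforward weights form a matrix $W\in\mathbb R^{k\times n}$ with rows $w_i$. The lateral weights are $I-M$, where $M$ is symmetric with unit diagonal. On input $x$ the activities follow $\dot y=Wx-My$. These dynamics are asymptotically stable exactly when $M\succ0$, and they then settle at $y=M^{-1}Wx$. We use the following sets:

- $\mathcal M$ is the set of positive definite $k\times k$ matrices with unit diagonal.
- $\mathcal W$ is the set of $k\times n$ matrices of rank $k$.
- $\mathcal X=(\mathbb S^{n-1})^k$ is the set of matrices with unit rows, with its uniform probability measure, and $\mathcal X^\circ=\mathcal X\cap\mathcal W$.

For $(W,M)\in\mathcal W\times\mathcal M$ put
$$F=M^{-1}W,\qquad C=FAF^\top,\qquad S=WW^\top,\qquad \Pi=W^\top S^{-1}W .$$
Thus $C$ is the second moment of the output, and $\Pi$ projects onto the learned subspace. The target set is
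$$\mathcal X^*=\{W\in\mathcal X^\circ:\ \Pi=P,\ \text{ and } C \text{ is diagonal when } M=S\}.$$
At $(W,S)$ with $W\in\mathcal X^*$, the outputs are decorrelated and $W^\top y=Px$.

### 3.3 Two-Timescale Learning Algorithm

> **Algorithm 1** (Földiák, 1989)
>
> **Input:** $W_0$, $M_0$, lateral step sizes $\alpha_t$, feedforward step sizes $\beta_t$.
>
> **For** $t=0,1,2,\ldots$
> 1. $y_t=M_t^{-1}W_tx_t$
> 2. $M_{t+1}=M_t+\alpha_t\operatorname{off}(y_ty_t^\top)$
> 3. $W_{t+1}=W_t+\beta_t\big(y_tx_t^\top-\operatorname{diag}(y_ty_t^\top)W_t\big)$

Step 3 is Oja's rule for each neuron. The usual choice $M_0=I$ means that the lateral weights start at zero. The run *fails* if some $M_t$ is not positive definite.

## 4 Assumptions and Main Result

### 4.1 Assumptions

**Assumption 1.** The inputs are i.i.d. and $|x_t|\le1$.

Any other bound can be absorbed into the step sizes. This normalization gives $\gamma\le\varphi^*\le1$.

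**Assumption 2.** $\lambda_n>0$ and $\gamma>0$.

The gap makes $P$ unique. The eigenvalue $\lambda_n$ does not appear in the leading term of our subspace bound.

**Assumption 3.** The positive sequences $\alpha_t$ and $\varepsilon_t=\beta_t/\alpha_t$ are deterministic and nonincreasing. Also $\sum_t\beta_t=\infty$ and $\beta_t/\beta_{t+1}\le1+\gamma\beta_t/4$.

This allows both a fixed ratio $\varepsilon_t$ and a ratio tending to zero. It implies that $\alpha_t/\alpha_{t+1}\le1+\gamma\beta_t/4$.

### 4.2 Concentration Bound Results

Let $a(t)=\sum_{j<t}\alpha_j$ and $b(t)=\sum_{j<t}\beta_j$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is an open set $\Omega\subset\mathcal X$ of full measure with the following property. For every compact $\mathcal C\subset\Omega$ and every $M_0\in\mathcal M$, there are constants $c,K>0$ such that the statement below holds for all $W_0\in\mathcal C$, all $\delta\in(0,1)$, and all step sizes satisfying Assumption 3 with $\alpha_0\le c$ and $\varepsilon_0\le c$.*

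*With probability at least $1-\delta-K\sum_{t\ge0}e^{-c/\alpha_t}$, simultaneously for all $t\ge0$, we have $M_t\succeq cI$, $W_t\in\mathcal W$, and*
$$|\Pi_t-P|^2\le Ke^{-\gamma b(t)/2}+\frac{2000\,\kappa^2\beta_t}{\gamma}\log\frac{6(1+\gamma b(t))^2}{\delta},\tag{1}$$
$$|\operatorname{off}C_t|^2+|M_t-W_tW_t^\top|^2\le Ke^{-\gamma b(t)/2}+K\alpha_t\log\frac{6(1+a(t))^2}{\delta}.\tag{2}$$

The constants $c$ and $K$ depend on the input law, $k$, $\mathcal C$ and $M_0$, and they are not explicit. The contraction rate and the fluctuation term in (1) are explicit. They involve neither the dimension nor the fast step size.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $M_0=I$, and draw $W_0$ uniformly from $\mathcal X$, independently of the inputs. Take*
$$\beta_t=\frac4{\gamma(t+t_0)},\qquad \alpha_t=\frac1{(t+t_0)^{\nu}},\qquad 0<\nu<1 .$$
*For every $\delta\in(0,1)$ and all sufficiently large $t_0$, the following hold with probability at least $1-\delta$. The run never fails, $(W_t,M_t)$ converges to $(W_\infty,W_\infty W_\infty^\top)$ for some $W_\infty\in\mathcal X^*$, and*
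$$|\Pi_t-P|^2\le K_{\rm abs}\,\frac{\kappa^2\big(\log(1/\delta)+\log\log t\big)}{\gamma^2t}\qquad\text{for all }t\ge t_0^3,$$
*where $K_{\rm abs}$ is an absolute constant.*

The factor $1/(\gamma^2t)$ also appears in the lower bound for streaming PCA of Allen-Zhu and Li (2017). We do not claim that the factor $\kappa^2$ is optimal.

The next result shows that a positive failure probability is a property of the algorithm.

**Proposition 1.** *In the setting of Theorem 1, with $c$ small enough, suppose the support of the input law contains a neighborhood of the origin. Then the run fails with positive probability.*

*Proof sketch of Theorem 1.* The lateral rule is stochastic gradient descent on the convex function $M\mapsto\operatorname{tr}(M^{-1}WAW^\top)$. With $M$ at its minimizer, the averaged feedforward rule on $\mathcal X^\circ$ is gradient ascent for
$$\max_{W\in\mathcal X^\circ}\ \min_{M\in\mathcal M}\ \operatorname{tr}(M^{-1}WAW^\top).\tag{3}$$
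The divergence of this flow is at least $\lambda_n\operatorname{tr}M^{-1}-n$. Since $\mathcal X$ has finite volume, almost every trajectory keeps returning to states where $M$ is well conditioned. This rules out silent neurons in the limit, and the remaining wrong equilibria are strict saddles.

The iterates follow the flow into a safe region. There we add the lateral error, weighted by $\beta_t/\alpha_t$, to the feedforward error. A single exponential martingale estimate then gives both confinement and the rates.

## 5 An Example

For $k=2$, problem (3) has a closed form. Write $w_1=p+q$, $w_2=p-q$, $m=M_{12}$ and $|p|_A^2=pAp^\top$. The rows have unit length exactly when $p\perp q$ and $|p|^2+|q|^2=1$. Then
$$\min_{|m|<1}\Big(\frac{2|p|_A^2}{1+m}+\frac{2|q|_A^2}{1-m}\Big)=(|p|_A+|q|_A)^2,\qquad\text{attained at } m=\frac{|p|_A-|q|_A}{|p|_A+|q|_A}.$$
The objective has a kink at $q=0$, where the two neurons coincide and $M$ becomes singular.

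The maximum is $\lambda_1+\lambda_2$. It is attained when $w_1,w_2$ are the top eigenvectors, with $m=0$. It is also attained when $p,q$ are suitable multiples of those eigenvectors, with $m=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$. So the lateral weights need not vanish at a correct solution.

## 6 Conclusions and Future Work

We proved that Földiák's network learns the principal subspace from almost every normalized initialization, with an error bound that holds uniformly in time. Three questions remain open:

- Is the burn-in polynomial in the problem parameters?
- Does one fixed ratio of step sizes work for all of $\Omega$, rather than for each compact subset?
- Does the result extend to arbitrary initial row lengths, and to dependent or unbounded inputs?

## A Appendix

### A.1 Proof of Main Result

The constants $K$ and $c$ may change from line to line. They never depend on $t$, $\delta$ or the step sizes. Let $\mathcal F_t=\sigma(x_0,\dots,x_{t-1})$. On $\mathcal W\times\mathcal M$ define
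$$g(W,M)=\operatorname{tr}(M^{-1}WAW^\top),\qquad \varphi(W)=\inf_{M\in\mathcal M}g(W,M),\qquad \Delta=g-\varphi .$$
The mean feedforward update is $H(W,M)=FA-\operatorname{diag}(C)W$. Gradients in $M$ are taken among symmetric matrices with zero diagonal.

We use five lemmas, which are proved in Section A.4.

**Lemma 1 (lateral equilibrium).** *We have $\nabla_Mg=-\operatorname{off}C$. For $W\in\mathcal W$, the function $g(W,\cdot)$ has a unique critical point $M(W)\in\mathcal M$. It is the minimizer, and it is real analytic in $W$. Put $h(W)=H(W,M(W))$.*

*For compact $\mathcal K\subset\mathcal W$ and $\bar\Delta<\infty$, the set $\{(W,M):W\in\mathcal K,\ \Delta\le\bar\Delta\}$ is a compact subset of $\mathcal W\times\mathcal M$. On it,*
$$|M-M(W)|^2+|\nabla\Delta|^2+|H(W,M)-h(W)|^2\le K\Delta,\qquad \Delta\le K|\operatorname{off}C|^2 .$$

When $M=M(W)$, the matrix $C$ is diagonal and positive definite. We then call it $D$, with diagonal entries $d_i$.

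**Lemma 2 (reduced dynamics).** *For $W\in\mathcal W$ and $M=M(W)$,*
$$\nabla\varphi=2FA,\qquad \varphi=\operatorname{tr}D,\qquad hW^\top=D(M-S).\tag{4}$$
*On $\mathcal X^\circ$, the field $h$ is half the Riemannian gradient of $\varphi$. There $\varphi\le\varphi^*$, with equality exactly on $\mathcal X^*$. On $\mathcal X^*$,*
$$M=S,\qquad FF^\top=M^{-1}\preceq D/\lambda_k,\qquad \lambda_kI\preceq D\preceq\lambda_1I.\tag{5}$$

Let $\widehat W$ be $W$ with its rows normalized, and let $r_i=|w_i|^2-1$. For a constant $\Lambda_0\ge1$ define
$$V(W)=\varphi^*-\varphi(\widehat W)+\Lambda_0|r|^2\ \ge0,\qquad W\in\mathcal W .$$

**Lemma 3 (safe region).** *There are $\Lambda_0\ge1$ and $v_0\in(0,1]$ such that $\mathcal S=\{V\le v_0\}$ and $\mathcal R=\{(W,M):W\in\mathcal S,\ \Delta\le v_0\}$ are compact and the following hold. On $\mathcal S$,*
$$\langle\nabla V,h\rangle\le-\tfrac32\gamma V,\qquad |\nabla V|^2+|h|^2+|M(W)-S|^2\le KV.\tag{6}$$
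*On $\mathcal R$,*
$$\|F\|^2\le2\kappa,\quad \|S^{-1}\|\le2\kappa,\quad |W(I-P)|^2\le\frac1\kappa,\quad \operatorname{diag}C-\lambda_{k+1}M^{-1}\succeq\frac\gamma2I.\tag{7}$$

**Lemma 4 (global attraction).** *There is an open set $\Omega\subset\mathcal X^\circ$ of full measure from which the solution of $\dot W=h(W)$ exists for all time and $V$ decreases to zero along it.*

**Lemma 5 (all-time bound).** *Let $\mu,L>0$ and $\bar x\ge0$. Let $p_t,u_t$, for $t\ge t_1$, be positive deterministic sequences such that $p_t$ is nonincreasing, $\mu p_{t_1}\le1$, and*
$$\max\{p_t/p_{t+1},\ u_t/u_{t+1}\}\le1+\mu p_t/4 .$$
*Let $\tau\ge t_1$ be a stopping time. Let $X_t\ge0$, $G_t$ and $\xi_t$ be adapted, with $X_{t_1}\le\bar x$. Suppose that on $\{t<\tau\}$,*
$$X_{t+1}\le X_t-\mu p_tG_t+p_t\xi_{t+1}+\mu p_tu_t,$$
*where $G_t\ge X_t$, $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$ and $\xi_{t+1}^2\le LG_t$. Put $q(t)=\mu\sum_{j=t_1}^{t-1}p_j$ and $z_t=\bar xe^{-q(t)/2}+4u_t$. Then:*

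*(a) For $\eta>0$, with probability at least $1-\sum_{t\ge t_1}e^{-\mu\eta/(2Lp_t)}$, we have $X_t\le z_t+\eta$ for all $t_1\le t\le\tau$.*

*(b) With probability at least $1-\delta$, for all $t_1\le t\le\tau$,*
$$X_t\le z_t+\frac{2Lp_t}{\mu}\log\frac{2(1+q(t))^2}{\delta}.$$

**Setup.** Let $\overline W(s)$ solve $\dot W=h(W)$ from $W_0$. The sets $\{W_0\in\Omega:V(\overline W(T))<v_0/8\}$ are open, increase with $T$, and cover $\Omega$. Fix $T\ge1$ for which this set contains $\mathcal C$.

The tube $\{\overline W(s):W_0\in\mathcal C,\ 0\le s\le T+1\}$ is compact. Choose $\varrho>0$ so that its closed $\varrho$-neighborhood lies in $\mathcal W$, and so that moving a distance at most $\varrho$ from a point of the tube changes $V$ by at most $v_0/8$. Let $\mathcal K$ be the union of this neighborhood and $\mathcal S$. Define
$$\bar\Delta=1+\max_{W\in\mathcal C}\Delta(W,M_0),\qquad \mathcal N=\{(W,M):W\in\mathcal K,\ \Delta\le\bar\Delta\}\supset\mathcal R .$$
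Let $\sigma$ be the first exit time of $(W_t,M_t)$ from $\mathcal N$, and let $n_0=\min\{t:b(t)\ge T\}$. Write $\Delta_t$ and $V_t$ for values along the iterates.

We take $\alpha_0,\varepsilon_0\le1$. A step from $\mathcal N$ has length at most $K\alpha_t$. For small $\alpha_0$, the whole step therefore lies in a fixed compact subset of $\mathcal W\times\mathcal M$. This justifies the Taylor expansions below, including at exit times.

**Step 1: the lateral weights stay safe.** By Lemma 1, there is $\mu_1\in(0,1]$ with $|\operatorname{off}C|^2\ge2\mu_1\Delta$ on $\mathcal N$. For $t<\sigma$,
$$\Delta_{t+1}\le\Delta_t-\alpha_t|\operatorname{off}C_t|^2+K\beta_t\sqrt{\Delta_t}\,\big(|h(W_t)|+\sqrt{\Delta_t}\big)+\alpha_t\xi_{t+1}+K\alpha_t^2 .$$
Here $\alpha_t\xi_{t+1}$ is the inner product of $\nabla\Delta$ with the centered step. So $\xi_{t+1}$ has conditional mean zero and $\xi_{t+1}^2\le K\Delta_t$. For small $\varepsilon_0$, Young's inequality gives
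$$\Delta_{t+1}\le\Delta_t-\mu_1\alpha_t\Delta_t+\alpha_t\xi_{t+1}+K\alpha_t\big(\alpha_t+\varepsilon_t^2|h(W_t)|^2\big).\tag{8}$$

We require $4\gamma\varepsilon_0\le\mu_1$, so that $\alpha_t/\alpha_{t+1}\le1+\mu_1\alpha_t/4$. Let $\eta\in(0,v_0/3]$ be a constant to be fixed in Step 2. Apply Lemma 5(a) with $p_t=\alpha_t$, $\mu=\mu_1$ and $u_t=K(\alpha_0+\varepsilon_0^2)$, taking $\alpha_0,\varepsilon_0$ so small that $4u_t\le\eta$. Outside an event of probability at most $\sum_te^{-c\eta/\alpha_t}$,
$$\Delta_t\le(\bar\Delta-1)e^{-\mu_1a(t)/2}+2\eta\qquad\text{for all }t\le\sigma.\tag{9}$$

**Step 2: the iterates enter the safe region.** Let $\zeta_t=|W_t-\overline W(b(t))|$. Let $N_t$ be the sum of the centered feedforward steps before time $t\wedge\sigma$. The field $h$ is smooth on $\mathcal W$, hence Lipschitz on $\mathcal K$, and $b(n_0)\le T+1$. So for $t\le n_0\wedge\sigma$,
$$\zeta_t\le K\sum_{j<t}\beta_j\zeta_j+K\sum_{j<t}\beta_j\sqrt{\Delta_j}+|N_t|+K\beta_0 .$$
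By the maximal Azuma inequality in each coordinate, $\max_{t\le n_0}|N_t|\le\eta$ outside an event of probability at most $Ke^{-c\eta^2/\beta_0}$. By (9),
$$\sum_{j<t}\beta_j\sqrt{\Delta_j}\le K\varepsilon_0\sum_{j\ge0}\alpha_je^{-\mu_1a(j)/4}+(T+1)\sqrt{2\eta}\le K(\varepsilon_0+\sqrt\eta).$$
The discrete Gronwall inequality now gives $\zeta_t\le K(\sqrt\eta+\varepsilon_0+\beta_0)$, with $K$ independent of $\eta$. Fix $\eta$, and then the bounds on $\alpha_0$ and $\varepsilon_0$, so that this is at most $\varrho$.

Hence $W_t\in\mathcal K$ and $\Delta_t\le\bar\Delta$ for all $t\le n_0\wedge\sigma$. This forces $\sigma>n_0$, and it gives $V_{n_0}\le v_0/4$. Since $a(n_0)\ge T/\varepsilon_0$, inequality (9) also gives, for small $\varepsilon_0$,
$$\Delta_t\le3\eta\le v_0\qquad\text{for } n_0\le t\le\sigma.\tag{10}$$

**Step 3: the iterates never leave.** In Steps 3 to 5 we apply Lemma 5 with $t_1=n_0$, conditionally on $\mathcal F_{n_0}$, on the event $\{\sigma>n_0,\ V_{n_0}\le v_0/4,\ \Delta_{n_0}\le v_0\}$. Let $\tau\le\sigma$ be the first exit time from $\mathcal R$ after $n_0$.

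For $n_0\le t<\tau$, Lemma 1 and (6) give $\langle\nabla V,H\rangle\le-\frac32\gamma V_t+K\sqrt{V_t\Delta_t}$. Hence
$$V_{t+1}\le V_t-\tfrac54\gamma\beta_tV_t+K_1\beta_t\Delta_t+\beta_t\xi'_{t+1}+K\beta_t^2,$$
where $\xi'_{t+1}$ has conditional mean zero and $|\xi'_{t+1}|^2\le KV_t$. Multiplying (8) by $\varepsilon_t\ge\varepsilon_{t+1}$ puts the lateral recursion on the slow timescale:
$$\varepsilon_{t+1}\Delta_{t+1}\le\varepsilon_t\Delta_t-\mu_1\beta_t\Delta_t+\beta_t\xi_{t+1}+K\beta_t(\alpha_t+\varepsilon_t^2V_t).$$
Put
$$\Lambda_1=(K_1+\gamma)/\mu_1,\qquad X_t=V_t+\Lambda_1\varepsilon_t\Delta_t,\qquad G_t=V_t+\Delta_t .$$
Take $\varepsilon_0$ so small that $\Lambda_1\varepsilon_0\le1/4$ and $K\Lambda_1\varepsilon_0^2\le\gamma/4$. Then $G_t\ge X_t$, $X_{n_0}\le v_0/2$, and
$$X_{t+1}\le X_t-\gamma\beta_tG_t+\beta_t\xi''_{t+1}+K\alpha_t\beta_t,\tag{11}$$
where $\xi''_{t+1}=\xi'_{t+1}+\Lambda_1\xi_{t+1}$ satisfies $|\xi''_{t+1}|^2\le KG_t$.

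Apply Lemma 5(a) with $p_t=\beta_t$, $\mu=\gamma$, $u_t=K\alpha_t/\gamma$ and deviation $v_0/4$. For small $\alpha_0$ we have $4u_t\le v_0/4$. So outside an event of probability at most $\sum_te^{-c/\beta_t}$, we get $V_t\le X_t\le v_0$ for all $n_0\le t\le\tau$. Together with (10), this forces $\tau=\infty$.

The iterates thus stay in the compact set $\mathcal N$ forever, which gives $M_t\succeq cI$ and $W_t\in\mathcal W$. Since $\beta_t\le\alpha_t$, the events discarded so far have total probability at most $K\sum_te^{-c/\alpha_t}$.

**Step 4: the subspace error.** Let $R_t=W_t(I-P)$. Then $R_{t+1}=R_t+\beta_t\Gamma_t$, where
$$\Gamma_t=y_tx_t^\top(I-P)-\operatorname{diag}(y_ty_t^\top)R_t,\qquad \mathbb E[\Gamma_t\mid\mathcal F_t]=M_t^{-1}R_tA-\operatorname{diag}(C_t)R_t .$$
For $n_0\le t<\tau$, (7) gives $|\Gamma_t|^2\le(\sqrt{2\kappa}+2\sqrt\kappa)^2\le12\kappa$. The rows of $R_t$ lie in the range of $I-P$, so
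$$\langle R_t,M_t^{-1}R_tA\rangle\le\lambda_{k+1}\langle R_t,M_t^{-1}R_t\rangle .$$
The last inequality in (7) then gives
$$|R_{t+1}|^2\le(1-\gamma\beta_t)|R_t|^2+\beta_t\xi'''_{t+1}+12\kappa\beta_t^2,$$
where $\xi'''_{t+1}=2\langle R_t,\Gamma_t-\mathbb E[\Gamma_t\mid\mathcal F_t]\rangle$ satisfies $|\xi'''_{t+1}|^2\le192\kappa|R_t|^2$.

By Lemma 5(b), with probability at least $1-\delta/3$, for $n_0\le t\le\tau$,
$$|R_t|^2\le\frac{e^{-\gamma(b(t)-b(n_0))/2}}{\kappa}+\frac{\kappa\beta_t}{\gamma}\Big(48+384\log\frac{6(1+\gamma b(t))^2}{\delta}\Big).$$
On $\mathcal R$ we have $|\Pi_t-P|^2=2\operatorname{tr}(R_t^\top S_t^{-1}R_t)\le4\kappa|R_t|^2$. Since $b(n_0)\le T+1$, this proves (1) for $t\ge n_0$.

**Step 5: the lateral error.** Put
$$\chi_t=e^{-\gamma b(t)/2}+\alpha_t\log\frac{6(1+a(t))^2}{\delta}.$$
Lemma 5(b) applied to (11) shows that, with probability at least $1-\delta/3$, we have $V_t\le K_2\chi_t$ for $n_0\le t\le\tau$. Let $\tau'$ be the minimum of $\tau$ and the first time $t\ge n_0$ at which this bound fails.

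Before $\tau'$, the last term of (8) is at most $K\alpha_t\chi_t$, by (6). Also
$$\chi_t/\chi_{t+1}\le e^{\gamma\beta_t/2}\le1+\gamma\beta_t\le1+\mu_1\alpha_t/4 .$$
Apply Lemma 5(b) to (8) with $u_t=K\chi_t$, and use $\mu_1\alpha_t\ge\gamma\beta_t$. With probability at least $1-\delta/3$, we get $\Delta_t\le K\chi_t$ for $n_0\le t\le\tau'$.

By Lemma 1 and (6), the left side of (2) is at most $K(\Delta_t+V_t)$. This proves (2) for $t\ge n_0$.

For $t<n_0$, the left sides of (1) and (2) are bounded on $\mathcal N$, and $b(t)<T$. Both inequalities then hold after enlarging $K$. ∎

### A.2 Proof of Corollary

Choose a compact $\mathcal C\subset\Omega$ of measure at least $1-\delta/3$. The step sizes satisfy Assumption 3, because $\beta_t/\beta_{t+1}=1+\gamma\beta_t/4$ and $\varepsilon_t=4\gamma^{-1}(t+t_0)^{\nu-1}$. As $t_0\to\infty$, the quantities $\alpha_0$, $\varepsilon_0$ and $\sum_te^{-c(t+t_0)^\nu}$ all tend to zero. Apply Theorem 1 with $\delta/3$. For large $t_0$, the total exceptional probability is at most $\delta$.

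For $t\ge1$,
$$4\log\frac{t+t_0}{t_0}\le\gamma b(t)\le4+4\log t .$$
So if $t_0\ge K$ and $t\ge t_0^3$, then $Ke^{-\gamma b(t)/2}\le Kt_0^2/t^2\le1/t$. Substituting in (1) gives the stated rate.

On the event constructed in Section A.1,
$$|H(W_t,M_t)|^2\le K(V_t+\Delta_t)=O(t^{-\nu}\log t).$$
Hence $\sum_t\beta_t|H(W_t,M_t)|<\infty$. The martingale $N_t$ converges almost surely, because $\sum_t\beta_t^2<\infty$. Thus $W_t$ converges. Its limit lies in $\mathcal S$ and has $V=0$, so it belongs to $\mathcal X^*$. Inequality (2) identifies the limit of $M_t$. ∎

### A.3 Proof of Proposition

Let $\mathbf e_i$ be the standard basis vectors of $\mathbb R^k$. For a small $s>0$, consider the inputs
$$x_t=sW_t^\top S_t^{-1}M_t(\mathbf e_1+\mathbf e_2).$$
They produce $y_t=s(\mathbf e_1+\mathbf e_2)$, so
$$M_t=M_0+s^2a(t)(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top).$$
While $M_t\in\mathcal M$, we have $s^2a(t)\le2$. If also $|W_t-W_0|\le\varrho$, then $|x_t|\le Ks$ and $|W_{t+1}-W_t|\le K\varepsilon_0s^2\alpha_t$. By induction, $|W_t-W_0|\le2K\varepsilon_0\le\varrho$ as long as $M_t\in\mathcal M$. For small $s$, these inputs therefore lie in the support of the input law.

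Since $a(t)\to\infty$, the matrix $M_t$ leaves $\mathcal M$ at a finite time. The determinant of the displayed matrix is a nonzero polynomial in $s^2a(t)$. So for all but countably many $s$, it is nonzero for every $t$. For such $s$, the matrix $M_t$ has a negative eigenvalue at the exit time. This persists under small changes of the finitely many inputs used, and such inputs have positive probability. ∎

### A.4 Proof of Lemmas

#### A.4.1 Proof of Lemma 1

Differentiating $g$ along a direction $(\Xi,\Theta)$ gives
$$\mathrm dg=2\langle FA,\Xi\rangle-\langle C,\Theta\rangle,\qquad \mathrm d^2g=2\big|M^{-1/2}(\Xi-\Theta F)A^{1/2}\big|^2.\tag{12}$$
Since $\Theta$ has zero diagonal, $\nabla_Mg=-\operatorname{off}C$.

Let $\ell=\lambda_{\min}(WAW^\top)>0$. On $\mathcal M$ we have $M\preceq kI$, so $C\succeq\ell k^{-2}I$. For $\Xi=0$, (12) gives $\mathrm d^2g\ge2\ell k^{-3}|\Theta|^2$. Also $g\ge\ell\operatorname{tr}M^{-1}$. Thus $g(W,\cdot)$ is strongly convex on the bounded convex set $\mathcal M$ and tends to infinity at its boundary. It has a unique critical point, which is its minimizer. This point is analytic in $W$ by the implicit function theorem.

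These bounds are uniform over $W\in\mathcal K$, which gives compactness. Strong convexity gives $|M-M(W)|^2\le K\Delta$ and $\Delta\le K|\operatorname{off}C|^2$.

The smooth maps $\nabla\Delta$ and $H-h$ vanish at $(W,M(W))$. By convexity, the segment from that point to $(W,M)$ stays in the compact set. Both maps are therefore bounded by $K|M-M(W)|$. ∎

#### A.4.2 Proof of Lemma 2

The identity $\nabla\varphi=2FA$ follows from (12) and the optimality of $M(W)$. Since $W=MF$, we have $FAW^\top=DM$. Taking traces gives $\varphi=\operatorname{tr}D$, and subtracting $DS$ gives the last identity in (4).

The inner product of the $i$th row of $FA$ with $w_i$ is $(DM)_{ii}=d_i$. So on $\mathcal X^\circ$, the field $h=FA-DW$ is the tangential part of $\frac12\nabla\varphi$.

On $\mathcal X^\circ$ the matrix $S$ belongs to $\mathcal M$. Hence
$$\varphi(W)\le g(W,S)=\operatorname{tr}(\Pi A)\le\varphi^* .$$
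The first inequality is an equality exactly when $M(W)=S$. The second is an equality exactly when $\Pi=P$. Together these conditions define $\mathcal X^*$. This set is nonempty, since it contains a matrix whose rows are orthonormal top eigenvectors.

On $\mathcal X^*$ we have $FF^\top=M^{-1}SM^{-1}=M^{-1}$. Also $h=0$ there, so $FA=DMF$. Hence $DM$, and the similar matrix $D^{1/2}MD^{1/2}$, have eigenvalues $\lambda_1,\dots,\lambda_k$. The diagonal of $D^{1/2}MD^{1/2}$ is $D$, so $\lambda_k\le d_i\le\lambda_1$. Inverting $D^{1/2}MD^{1/2}\succeq\lambda_kI$ gives $M^{-1}\preceq D/\lambda_k$. ∎

#### A.4.3 Proof of Lemma 3

*Compactness.* Let $W\in\mathcal X^\circ$, and let $s_1\ge\dots\ge s_k$ be the eigenvalues of $S$. Evaluate $g$ at $(1-\vartheta)S+\vartheta I\in\mathcal M$ with $\vartheta=\lambda_k/8$. Von Neumann's trace inequality gives
$$\varphi(W)\le\sum_{i\le k}\frac{\lambda_is_i}{(1-\vartheta)s_i+\vartheta}\le\frac{\varphi^*-\lambda_k}{1-\vartheta}+8s_k\le\varphi^*-\tfrac34\lambda_k+8s_k .$$
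So $\varphi\ge\varphi^*-\lambda_k/2$ implies $s_k\ge\lambda_k/32$. It follows that $\mathcal S$ and $\mathcal R$ are compact for small $v_0$. As $v_0\downarrow0$, they shrink to $\mathcal X^*$ and to $\{(W,S):W\in\mathcal X^*\}$ respectively.

On the latter set, (5) gives
$$\|F\|^2=\|S^{-1}\|\le\kappa,\qquad D-\lambda_{k+1}M^{-1}\succeq(\gamma/\lambda_k)D\succeq\gamma I .$$
Also $W(I-P)=0$ there. So (7) holds for small $v_0$ by continuity.

*A gradient inequality.* We claim that on $\mathcal X^\circ$, near $\mathcal X^*$,
$$|h|^2\ge\tfrac45\gamma(\varphi^*-\varphi).\tag{13}$$
We bound the two terms of $|h|^2=|h\Pi|^2+|h(I-\Pi)|^2$ separately. Let $d_{\min}=\min_id_i$.

The matrix $E=M(W)-S$ has zero diagonal. Put $\omega_i=(ES^{-1}E)_{ii}\ge0$. From $WAW^\top=MDM$,
$$\operatorname{tr}(\Pi A)=\operatorname{tr}\big(D(S+2E+ES^{-1}E)\big)=\varphi+\sum_id_i\omega_i .$$
By (4), $h\Pi=DES^{-1}W$. Therefore
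$$|h\Pi|^2=\sum_id_i^2\omega_i\ge d_{\min}\big(\operatorname{tr}(\Pi A)-\varphi\big).\tag{14}$$

Next, let the rows of $Q$ be an orthonormal basis of the row space of $W$, and put $A_Q=QAQ^\top$. The relation $FAF^\top=D$ implies $F^\top D^{-1}F=Q^\top A_Q^{-1}Q$. Hence
$$|h(I-\Pi)|^2=|FA(I-\Pi)|^2\ge d_{\min}\big|A_Q^{-1/2}(QA-A_QQ)\big|^2 .$$
In an eigenbasis of $A$, and for $\Pi$ near $P$, we may take $Q=(I+YY^\top)^{-1/2}[\,I\ \ Y\,]$ with $Y=(Y_{ij})_{i\le k<j}$ small. Expanding in $Y$ gives
$$\varphi^*-\operatorname{tr}(\Pi A)=\sum_{i,j}(\lambda_i-\lambda_j)Y_{ij}^2+O(|Y|^4),$$
$$\big|A_Q^{-1/2}(QA-A_QQ)\big|^2=\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i}Y_{ij}^2+O(|Y|^3).$$
Since $\lambda_i-\lambda_j\ge\gamma$ and $1-\lambda_j/\lambda_i\ge\gamma/\lambda_k$, we obtain
$$|h(I-\Pi)|^2\ge d_{\min}\big(\gamma/\lambda_k-O(|Y|)\big)\big(\varphi^*-\operatorname{tr}(\Pi A)\big).\tag{15}$$
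As $W$ approaches $\mathcal X^*$, we have $Y\to0$, and $\liminf d_{\min}\ge\lambda_k\ge\gamma$ by (5). Adding (14) and (15) proves (13).

*Drift of $V$.* Work in a fixed small neighborhood of $\mathcal X^*$ in $\mathcal W$. Along $\dot W=h(W)$, (4) gives $\dot r_i=-2d_ir_i$. So $\frac{\mathrm d}{\mathrm ds}|r|^2\le-3\gamma|r|^2$.

The velocity of $\widehat W$ is tangent to $\mathcal X$, is smooth in $W$, and equals $h(\widehat W)$ when $r=0$. It is therefore $h(\widehat W)+O(|r|)$. By Young's inequality and (13),
$$\frac{\mathrm d}{\mathrm ds}\varphi(\widehat W)\ge\tfrac{15}8|h(\widehat W)|^2-K_0|r|^2\ge\tfrac32\gamma\big(\varphi^*-\varphi(\widehat W)\big)-K_0|r|^2 .$$
Take $\Lambda_0=1+K_0/\gamma$, and then take $v_0$ small. This gives the first part of (6).

A nonnegative $C^2$ function $f$ satisfies $|\nabla f|^2\le Kf$ on compact subsets of its open domain. Applied to $V$, this bounds $|\nabla V|^2$. Applied to $\varphi^*-\varphi$ on $\mathcal X^\circ$, it bounds $|h(\widehat W)|^2$. Finally, $|h(W)-h(\widehat W)|\le K|r|$ and $M(W)-S=D^{-1}hW^\top$. These give the second part of (6). ∎

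#### A.4.4 Proof of Lemma 4

We use two classical facts.

- **(Ł)** If a gradient trajectory of a real analytic function on a real analytic Riemannian manifold has an accumulation point as time tends to infinity, then it converges to that point (Łojasiewicz, 1984).
- **(S)** For a smooth vector field on a manifold, the initial points whose trajectories converge to an equilibrium with an eigenvalue of positive real part form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7) and a countable cover, as in Lee et al. (2019). The equilibria need not be isolated.

Throughout, $W\in\mathcal X^\circ$ and $M=M(W)$. Since $\lambda_n|F|^2\le\operatorname{tr}D\le1$, the field $h$ is bounded on $\mathcal X^\circ$.

*(i) Volume expansion.* Partial minimization in (12) gives
$$\tfrac12\nabla^2\varphi[\Xi,\Xi]=\min_\Theta\big|M^{-1/2}(\Xi-\Theta F)A^{1/2}\big|^2\ge0 .$$
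Let $u$ be a unit vector in $\ker W=\ker F$, which exists because $k<n$. For $v\in\mathbb R^k$, the direction $\Xi=vu^\top$ is tangent to $\mathcal X$, and $(\Xi-\Theta F)u=v$ for every $\Theta$. Hence
$$\tfrac12\nabla^2\varphi[vu^\top,vu^\top]\ge\lambda\,v^\top M^{-1}v\tag{16}$$
with $\lambda=\lambda_n$. If $u$ is an eigenvector of $A$, then (16) holds with $\lambda$ equal to its eigenvalue.

For a tangent direction $\Xi$ with rows $\Xi_i$, the Riemannian Hessian on the product of spheres satisfies
$$\tfrac12\operatorname{Hess}\varphi[\Xi,\Xi]=\tfrac12\nabla^2\varphi[\Xi,\Xi]-\sum_id_i|\Xi_i|^2.\tag{17}$$
Take the trace in an orthonormal tangent basis containing $\mathbf e_1u^\top,\dots,\mathbf e_ku^\top$. This gives
$$\operatorname{div}_{\mathcal X}h\ge\lambda_n\operatorname{tr}M^{-1}-(n-1)\operatorname{tr}D\ge\lambda_n\operatorname{tr}M^{-1}-n.\tag{18}$$

Let $T^*(W_0)$ be the maximal existence time in $\mathcal X^\circ$. The time-$s$ map is a diffeomorphism from $\{T^*>s\}$ onto its image, with Jacobian $J_s=\exp\int_0^s\operatorname{div}_{\mathcal X}h$. So for every measurable $\psi\ge0$,
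$$\int_{\{T^*>s\}}\psi(W(s))\,J_s\,\mathrm dW_0\le\int_{\mathcal X}\psi.\tag{19}$$

*(ii) Almost no solution loses rank in finite time.* This step adapts the set-avoidance argument of Aizenman (1978). Let $\psi=(\operatorname{tr}S^{-1})^{1/2}$, and let $\rho_i$ be the distance from $w_i$ to the span of the other rows. Then $\psi^2=\sum_i\rho_i^{-2}$, so $\psi\le\sum_i\rho_i^{-1}$.

Under the uniform measure, $\rho_i$ is the length of the projection of a random unit vector onto a subspace of dimension $n-k+1\ge2$. Hence $\int\psi<\infty$. Since $J_s\ge e^{-ns}$, (19) and Tonelli's theorem show that for almost every $W_0$,
$$\int_0^{T\wedge T^*}\psi(W(s))\,\mathrm ds<\infty\qquad\text{for every integer }T .$$
Now $\big|\frac{\mathrm d}{\mathrm ds}\log\det S\big|\le2|h|\psi$. So the solution stays in a compact subset of $\mathcal X^\circ$ on $[0,T\wedge T^*)$. Thus $T^*=\infty$ almost everywhere.

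*(iii) Almost every solution converges in $\mathcal X^\circ$.* Take $\psi=1$ in (19). Fatou's lemma gives $\liminf_{s\to\infty}J_s<\infty$ almost everywhere. For such $W_0$, (18) gives arbitrarily large $s$ with
$$\lambda_n\int_0^s\operatorname{tr}M^{-1}\le2ns .$$
So the set of times at which $\operatorname{tr}M^{-1}\le4n/\lambda_n$ has infinite measure. On the other hand, $\dot\varphi=2|h|^2$ and $\varphi\le1$, so $\int_0^\infty|h|^2<\infty$.

There are therefore times tending to infinity along which $h\to0$ and $M^{-1}$ stays bounded. Pass to a convergent subsequence, and write $W,M,F,D,S$ for the limits. They satisfy
$$W\in\mathcal X,\quad M\in\mathcal M,\quad W=MF,\quad FAF^\top=D,\quad D(M-S)=0 .$$

We show that no neuron is silent in this limit. Let $\mathcal I=\{j:d_j>0\}$, and suppose that some $i\notin\mathcal I$. The symmetric matrix $M-S$ vanishes on the rows and columns indexed by $\mathcal I$. In particular $S_{\mathcal I\mathcal I}=M_{\mathcal I\mathcal I}\succ0$, so the rows $w_j$ with $j\in\mathcal I$ are linearly independent. The rows of $F$ outside $\mathcal I$ vanish because $A\succ0$, so $\operatorname{rank}W\le|\mathcal I|$.

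Hence $w_i$ is a combination of the rows indexed by $\mathcal I$. That is, $W^\top v=0$ for some $v$ supported on $\mathcal I\cup\{i\}$ with $v_i=1$. Then
$$v^\top Mv=v^\top(M-S)v=M_{ii}-|w_i|^2=0,$$
which contradicts $M\succ0$. Thus $D\succ0$, and the limit $W$ has full rank. By (Ł), the whole solution converges to this point, which is an equilibrium in $\mathcal X^\circ$.

*(iv) Almost no solution converges outside $\mathcal X^*$.* At an equilibrium in $\mathcal X^\circ$, we have $M=S$ by (4), and $FA=DMF$. So the row space of $W$ is invariant under $A$, and the eigenvalues of $A$ on it are those of $MD$.

If $W\notin\mathcal X^*$, then $\Pi\ne P$. Hence $MDv=\lambda'v$ for some $v\neq0$ and some $\lambda'\le\lambda_{k+1}$. Also $\ker W$ contains a unit eigenvector $u$ of $A$ with eigenvalue $\lambda\ge\lambda_k$. By (16) and (17),
$$\tfrac12\operatorname{Hess}\varphi[vu^\top,vu^\top]\ge\lambda v^\top M^{-1}v-v^\top Dv=(\lambda-\lambda')\,v^\top M^{-1}v>0 .$$
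The linearization of $h$ thus has a positive eigenvalue, and (S) applies.

Let $\Omega$ be the set of initial points in $\mathcal X^\circ$ whose solutions enter $\{V<v_0\}$. It is open, and it has full measure by (ii)–(iv). On $\mathcal X^\circ$ we have $V=\varphi^*-\varphi$, which is nonincreasing along solutions. A solution that enters $\{V<v_0\}$ therefore stays in the compact set $\mathcal S$, where $V\to0$ by (6). ∎

#### A.4.5 Proof of Lemma 5

Since $u_{t+1}\ge(1-\mu p_t/4)u_t$, the comparison sequence satisfies
$$z_{t+1}\ge(1-\mu p_t/2)z_t+\mu p_tu_t .$$
Let $\theta_t=\mu/(2Lp_t)$, so that $\theta_{t+1}\le\mu/(Lp_t)$. On $\{t<\tau\}$, Hoeffding's lemma gives
$$\mathbb E\big[e^{\theta_{t+1}p_t\xi_{t+1}}\mid\mathcal F_t\big]\le e^{\theta_{t+1}^2p_t^2LG_t/2}\le e^{\theta_{t+1}\mu p_tG_t/2}.$$
Using $G_t\ge X_t$, we obtain
$$\mathbb E\big[e^{\theta_{t+1}(X_{t+1}-z_{t+1})}\mid\mathcal F_t\big]\le e^{\pi_t\theta_t(X_t-z_t)},\qquad \pi_t=\Big(1-\frac{\mu p_t}2\Big)\frac{p_t}{p_{t+1}}\in\Big[1-\frac{\mu p_t}2,\,1\Big].$$
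Put $Z_t=e^{\theta_t(X_t-z_t)}\mathbf 1\{t\le\tau\}$. Convexity of the exponential gives
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le\pi_tZ_t+1-\pi_t,\qquad Z_{t_1}\le1 .$$

For (a), induction gives $\mathbb EZ_t\le1$. Markov's inequality and a union bound over $t$ finish the proof.

For (b), the process
$$\frac{Z_t}{(1+q(t))^2}+\sum_{j\ge t}\frac{\mu p_j}{(1+q(j+1))^2}$$
is a nonnegative supermartingale. Its initial value is at most $1+\int_0^\infty(1+q)^{-2}\,\mathrm dq=2$. By Ville's inequality, it stays below $2/\delta$ for all $t$ with probability at least $1-\delta$. Taking logarithms gives (b). ∎
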